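# The Limits of Probabilistic Open Games: Associative Liftings and Ex Post Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic open games are composed in sequence by lifting an equilibrium predicate from pure states to mixed states. The published lifting is neither unital nor associative, and we determine what other liftings can achieve. For games with affine coutility, exactly one lifting gives a category. It computes ex post equilibria, and parallel composition does not make it monoidal. This category has exactly two maximal monoidal subcategories containing all strategy-free games, and neither contains an expected utility maximiser with two or more moves. We also characterise the nontrivial commutative monads on sets for which some lifting gives a category of games with homomorphic coutility. The exception monad qualifies, whereas powerset and subdistributions do not. Only the identity monad gives a monoidal category.

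## 1 Introduction

Open games, due to Ghani, Hedges, Winschel and Zahn [5], describe a large game by a string diagram of small ones. Such a diagram has a well-defined meaning because open games form a symmetric monoidal category. Ghani, Kupke, Lambert and Nordvall Forsberg [6] proposed an economical way to add mixed strategies: play and states stay deterministic, and only the equilibria become distributions. The second factor of a sequential composite then receives a random state, so its equilibrium predicate has to be *lifted* to distributions of states. They choose one lifting, state that it yields a symmetric monoidal category, and suggest extending the construction to other commutative monads.

Their lifting fails the category laws (Example 3), so Theorems 15 and 18 of [6] do not hold as stated. In this paper we ask how much can be obtained by changing the lifting, the monad, or the class of games. We assume that coutility functions preserve expectations; for distributions, no lifting works without this assumption. The answers are as follows.

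- **Changing the lifting.** The only lifting that gives a category is intersection over the support. A strategy must then be an equilibrium in every state that can occur (Corollary 8).
- **Changing the monad.** For a nontrivial affine commutative monad, the liftings that give a category correspond to its monoidal natural transformations into the powerset. For a non-affine one, such a lifting exists exactly when a point can be chosen naturally from every element of mass one. The interchange law holds only for the identity monad (Theorem 7).
- **Changing the class.** In a class containing the strategy-free games and the utility maximisers, and closed under both compositions, the category laws already force intersection on all finite games whose moves reveal their strategies (Theorem 14). With intersection, there are exactly two maximal monoidal classes containing the strategy-free games (Theorem 16). With the published lifting, the category laws hold on such a class only if utilities never change what is played in equilibrium (Theorem 17).

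The closest earlier obstruction is due to Bolt, Hedges and Zahn [3]. They observe that, for stochastic play, contexts consisting of just a state and a costate do not give a monoidal category, and they enlarge the contexts accordingly. Atkey et al. [1] give sufficient conditions for variants of open games to be monoidal, including a probabilistic variant. We keep the contexts of [6] and obtain necessary and sufficient conditions, most of which need no interchange law. Our liftings need not arise from a distributive law, or even be monotone, so the no-go theorems of Zwart and Marsden [12] do not cover them.

## 2 Compositional Game Theory with Effectful Strategies

Let $T$ be a commutative monad on $\mathsf{Set}$. We assume that it is *nontrivial*, meaning that its unit $x\mapsto\delta_x$ is injective. The main example is the monad $\mathcal D$ of finitely supported distributions, whose algebra homomorphisms are the affine maps.

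We write $f_*t$ for $T(f)(t)$, and $t\otimes t'\in T(X\times X')$ for the double strength. For a map $f$ into a $T$-algebra, $\mathbb E_{x\sim t}f(x)$ is the image of $f_*t$ under the algebra map. Commutativity gives Fubini's rule: an expectation over $t\otimes t'$ can be iterated in either order.

The set $T1$ is a commutative monoid with unit $e=\delta_*$, and it acts on each $TX$ through $\otimes$. The *mass* $|t|\in T1$ is the image of $t$ under $X\to1$. It satisfies $|t\otimes t'|=|t||t'|$ and $(\pi_1)_*(t\otimes t')=|t'|\,t$. The monad is *affine* if $T1=\{e\}$. In that case $t\otimes t'$ determines both of its factors.

Sets of states, moves and strategies are nonempty throughout.

**Definition 1.** Let $X,Y$ be sets and $R,S$ be $T$-algebras. A *game* $G:(X,S)\to(Y,R)$ consists of

- a strategy set $\Sigma_G$;
- a play function $P_G:\Sigma_G\times X\to Y$;
- a coutility function $C_G:\Sigma_G\times X\times R\to S$ that is a homomorphism in its last argument;
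- an equilibrium function $E_G:X\times R^Y\to\mathcal P(T\Sigma_G)$.

An *isomorphism* of games is a bijection of strategy sets preserving these three functions.

For $T=\mathcal D$ this is [6, Definition 3] with the homomorphism condition added. The condition permits additive payoffs and discounting, and we show in Corollary 8 that it cannot simply be dropped.

A strategy-free game, or *wire*, has $\Sigma=1$ and equilibrium set $\{e\}$ in every context $(x,k)$. The identity $\mathrm{Id}$ is the wire that passes states and outcomes unchanged. For non-affine $T$, the choice of $\{e\}$ is needed to make the identity on $(1,1)$ a unit for the parallel composition below.

For $T=\mathcal D$ and finite $Y$, the *maximiser* $M_Y:(1,\mathbb R)\to(Y,\mathbb R)$ has strategy set $Y$, plays its strategy and returns its outcome. Its equilibria are $\mathcal D(\arg\max k)$. This is the player used for Matching Pennies in [6].

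**Definition 2.** A *lifting* is any family of functions $L_\Sigma:T(\mathcal PT\Sigma)\to\mathcal PT\Sigma$ that commutes with bijections of strategy sets. For $t\in TX$ and $A:X\to\mathcal PT\Sigma$, put $L(t,A)=L_\Sigma(A_*t)$, so that

$$L(f_*t,A)=L(t,A\circ f).\tag{1}$$

The *sequential composite* $G;H$ has strategy set $\Sigma_G\times\Sigma_H$. At $(\sigma,\tau)$ it has play $P_H(\tau,P_G(\sigma,x))$ and coutility $C_G(\sigma,x,C_H(\tau,P_G(\sigma,x),r))$. Writing

$$(H^\psi k)(y)=\mathbb E_{\tau\sim\psi}\,C_H(\tau,y,k(P_H(\tau,y))),$$

its equilibria are

$$E_{G;H}(x,k)=\{\phi\otimes\psi\mid \phi\in E_G(x,H^\psi k),\ \ \psi\in L(P_G(-,x)_*\phi,\,E_H(-,k))\}.$$

The *parallel composite* $G\otimes G'$ has componentwise strategies, play and coutility. Its equilibria at $((x,x'),k)$ are the products $\phi\otimes\phi'$ such that

$$\phi\in E_G\big(x,\ y\mapsto\mathbb E_{\sigma'\sim\phi'}\,\pi_1k(y,P_{G'}(\sigma',x'))\big),$$

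and symmetrically for $\phi'$.

These are the operations of [6] with the lifting left as a parameter, and both respect isomorphism. We call $L$ *lawful* if the unit and associativity laws for sequential composition hold up to isomorphism. The *interchange law* is

$$(G\otimes G');(H\otimes H')\cong(G;H)\otimes(G';H').$$

We never assume that the isomorphisms in these laws are the canonical ones.

**Example 3.** The lifting of [6, Definition 11] is the Minkowski sum

$$L^{\mathrm{conv}}(t,A)=\sum_{x\in\operatorname{supp}t}t(x)\operatorname{conv}A(x).$$

The underlying law $\mathcal{DP}\to\mathcal{PD}$ fails a unit axiom, as [6] notes, and its connection with convex hulls is explained by Goy and Petrişan [7]. Here it means that $\mathrm{Id};H$ has the convex hull of the equilibria of $H$. The $2\times2$ coordination game has exactly three equilibria, so the left unit law fails.

Associativity fails even for games with convex equilibrium sets. Let an indifferent player $G$ choose a bit $x$. Let $H$ and $K$ each choose a bit without seeing $x$, be paid for matching $x$, and pass $x$ on. The equilibria of $G;(H;K)$ and of $(G;H);K$ are, respectively,

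$$t\otimes\sum_x t(x)\delta_{(x,x)}\qquad\text{and}\qquad t\otimes t\otimes t,\qquad t\in\mathcal D\{0,1\}.$$

The former have at most four points in their support, and the latter can have eight. Hence the games are not isomorphic. The cause is that averaging destroys independence, a familiar issue in opinion pooling (Lehrer and Wagner [10]).

## 3 Exactly One Lifting Gives a Category of Probabilistic Games

We first express lawfulness by three equations, and then solve them.

### 3.1 The category laws as equations

We write a set in place of the constant family with that value.

**Lemma 4.** *A lifting is lawful if and only if it satisfies*

$$L(\delta_x,A)=A(x),\tag{U1}$$

$$L(t,\{e\})=\{e\},\tag{U2}$$

*and, for all $t\in TX$, $B:X\times T\Sigma\to\mathcal PT\Gamma$ and $A:X\times\Gamma\to\mathcal PT\Sigma$,*

$$\begin{aligned}&L\big(t,\ x\mapsto\{\beta\otimes\psi\mid\beta\in B(x,\psi),\ \psi\in L(\beta,A(x,-))\}\big)\\&\qquad=\{\beta\otimes\psi\mid\beta\in L(t,B(-,\psi)),\ \psi\in L(t\otimes\beta,A)\}.\end{aligned}\tag{A}$$

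*Proof.* Equations (U1) and (U2) give the left and right unit laws directly.

For associativity, take composable games $G,H,K$ and a context $(x_0,k)$. Fubini and the homomorphism condition give $(H;K)^{\beta\otimes\psi}k=H^\beta K^\psi k$. For $\phi\in T\Sigma_G$, put

$$t=P_G(-,x_0)_*\phi,\qquad B(y,\psi)=E_H(y,K^\psi k),\qquad A(y,\gamma)=E_K(P_H(\gamma,y),k).$$

Unfold the definitions, using (1). The equilibria of $G;(H;K)$ are the products $\phi\otimes\chi$ with $\phi\in E_G(x_0,(H;K)^\chi k)$ and $\chi$ in the left side of (A). Those of $(G;H);K$ have the same description with the right side of (A). So the equations suffice.

Now let $L$ be lawful. Take a game $H:(X,1)\to(\Sigma,1)$ that plays its strategy and has $E_H(x,k)=A(x)$. An isomorphism $\mathrm{Id};H\cong H$ preserves play, so it is canonical. This gives (U1).

For $t\in TX$ and $r\in R$, let $G_{t,r}:(1,1)\to(X,R)$ be the game with strategy set $X$ that plays its strategy. Give it the equilibrium set $\{t\}$ when $k$ is constantly $r$, and $\emptyset$ otherwise.

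Take $R=T1$ and let $k$ be constantly $e$. Then $\mathrm{Id}^mk$ is constantly $m$. Thus $G_{t,m};\mathrm{Id}$ has an equilibrium at $k$ exactly when $m\in L(t,\{e\})$, whereas $G_{t,m}$ has one exactly when $m=e$. This gives (U2).

Finally, given the data of (A), fix $\gamma_0\in\Gamma$ and define two games.

- $H:(X,T(\Gamma\times\Sigma))\to(X\times\Gamma,T\Sigma)$ has strategies $\gamma\in\Gamma$, play $(x,\gamma)$, coutility $\delta_\gamma\otimes r$, and $E_H(x,k)=B(x,k(x,\gamma_0))$.
- $K:(X\times\Gamma,T\Sigma)\to(\Sigma,T\Sigma)$ has strategies $\sigma\in\Sigma$, play $\sigma$, coutility $r$, and $E_K((x,\gamma),k)=A(x,\gamma)$.

For $k(\sigma)=\delta_\sigma$, the functions $K^\psi k$ and $(H;K)^\chi k$ are constantly $\psi$ and $\chi$. By the description above, each bracketing of $G_{t,\chi};H;K$ has an equilibrium at $k$ exactly when $\chi$ lies in the corresponding side of (A). The two sides are therefore equal. ∎

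### 3.2 From liftings to supports

The *affine part* of $T$ is $T^aX=\{t\in TX\mid |t|=e\}$ (see e.g. Jacobs [8]). It contains each $\delta_x$ and is closed under pushforward and $\otimes$.

**Definition 5.** A *support* is a monoidal natural transformation $s:T^a\to\mathcal P$. Explicitly,

$$s(f_*t)=f[s(t)],\qquad s(\delta_x)=\{x\},\qquad s(t\otimes t')=s(t)\times s(t').$$

Naturality along $X\to1$ shows that $s(t)$ is never empty. We shall extract a support from a lifting through a filter of decisive sets of states, in the manner of Kirman and Sondermann's treatment of Arrow's theorem [9].

**Proposition 6.** *For every lawful $L$ there is a unique support $s$ such that*

$$L(t,A)=\bigcap_{x\in s(t)}A(x)\qquad\text{whenever }|t|=e.$$

*Proof.* Let $t\in T^aX$. By (1) and (U1), constant families satisfy

$$L(t,Q)=Q.\tag{2}$$

For $U\subseteq X$, let $[U]:X\to\mathcal PT1$ take the value $\{e\}$ on $U$ and $\emptyset$ elsewhere.

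*The lifting is given by a filter.* Let $A,A':X\to\mathcal PT\Sigma$, and put $U_\psi=\{x\mid\psi\in A'(x)\}$. Equation (A) with $\Gamma=1$ and $B(-,\psi)=[U_\psi]$ reads

$$L(t,A\cap A')=\{m\psi\mid m\in L(t,[U_\psi]),\ \psi\in L(mt,A)\}.$$

First take $\Sigma=1$, $A'=\{e\}$ and $A=[U]$. By (2), only $m=\psi=e$ can contribute on the right. Hence $L(t,[U])\subseteq\{e\}$ for every $U$. Setting $F_t=\{U\mid e\in L(t,[U])\}$, the general equation becomes

$$L(t,A\cap A')=\{\psi\in L(t,A)\mid U_\psi\in F_t\}.\tag{3}$$

With $A=[U]$ and $A'=[V]$, this says that $U\cap V\in F_t$ exactly when $U,V\in F_t$. Together with (2), it makes $F_t$ a proper filter. With $A$ constantly $T\Sigma$, it says that $\psi\in L(t,A')$ exactly when $U_\psi\in F_t$.

*The filter commutes with itself.* Let $t'\in T^a\Gamma$ and $W\subseteq X\times\Gamma$. Equation (A) with $\Sigma=1$, $B=\{t'\}$ and $A=[W]$ gives

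$$W\in F_{t\otimes t'}\iff\{x\mid\{y\mid(x,y)\in W\}\in F_{t'}\}\in F_t.\tag{4}$$

By (1), we have $V\in F_{f_*t}$ exactly when $f^{-1}V\in F_t$. Since $t\otimes t$ is invariant under swapping coordinates, the roles of $x$ and $y$ in (4) can be exchanged when $t'=t$.

*The filter is principal.* We adapt the standard well-ordering argument against Fubini's rule for ultrafilters. Suppose that $F_t$ is not principal. Choose a family $(U_i)_{i<\kappa}$ in $F_t$, with the cardinal $\kappa$ least possible, whose intersection $U$ is not in $F_t$. Then $\kappa$ is infinite. Let $\rho(x)$ be the least $i$ with $x\notin U_i$, and put $\rho(x)=\kappa$ on $U$. Minimality gives $\{x\mid\rho(x)>i\}\in F_t$ for each $i<\kappa$. Put

$$W=\{(x,y)\mid x\in U\text{ or }\rho(x)<\rho(y)\}.$$

For every $x$, the section $\{y\mid(x,y)\in W\}$ lies in $F_t$. Exchanging the variables, the set of $y$ for which $W^y=\{x\mid(x,y)\in W\}$ lies in $F_t$ is itself in $F_t$. It therefore contains some $y\notin U$. But then

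$$U=W^y\cap\{x\mid\rho(x)>\rho(y)\}\in F_t,$$

a contradiction.

Let $s(t)$ be the least member of $F_t$. The formula for $L$ follows, and it determines $s$. The three support equations follow from (1), (U1) and (4). ∎

### 3.3 The classification

**Theorem 7.** *Let $T$ be a nontrivial commutative monad on $\mathsf{Set}$, with games as in Definition 1.*

1. *If $T$ is affine, the formula $L^s(t,A)=\bigcap_{x\in s(t)}A(x)$ gives a bijection between supports and lawful liftings.*
2. *If $T$ is not affine, a lawful lifting exists if and only if there is a natural transformation $T^a\to\mathrm{Id}_{\mathsf{Set}}$.*
3. *A lawful lifting satisfying interchange exists if and only if $T$ is isomorphic to the identity monad.*

*Proof.* (1) By Proposition 6, it remains to show that $L^s$ is lawful. It is a lifting by naturality of $s$, and (U1) and (U2) are immediate. Supports are nonempty and products determine their factors. Hence both sides of (A) consist of the products $\beta\otimes\psi$ with $\beta\in B(x,\psi)$ and $\psi\in A(x,\gamma)$ for all $x\in s(t)$ and $\gamma\in s(\beta)$.

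(2) Let $L$ be lawful with support $s$, and choose $m\ne e$ in $T1$. Fix $t\in T^aX$ and $x_0\in s(t)$. Apply (A) with $\Gamma=\Sigma=1$ and

$$(B(x,\psi),A(x))=\begin{cases}(\{m\},\{e\})&x=x_0,\\(\{e\},\{m\})&x\ne x_0.\end{cases}$$

By (U1) and (U2), the family on the left of (A) is constantly $\{m\}$, so the left side is $\{m\}$. If $s(t)$ had a second point, then $L(t,B(-,\psi))$ would be empty, and so would the right side. Thus every $s(t)$ is a singleton, which gives the natural transformation.

Conversely, let $d:T^a\to\mathrm{Id}$ be natural. Naturality along points and projections gives $d(\delta_x)=x$ and $d(t\otimes t')=(d(t),d(t'))$. Extend $d$ to elements of invertible mass by $d(t)=d(|t|^{-1}t)$. Naturality and both equations persist. Define

$$L(t,A)=\begin{cases}A(d(t))&\text{if $|t|$ is invertible},\\\{\delta_\sigma\mid\sigma\in\Sigma\}&\text{otherwise.}\end{cases}$$

This is a lifting satisfying (U1) and (U2). For (A), note that $|t\otimes\beta|$ is invertible exactly when $|t|$ and $|\beta|$ both are. If $|t|$ is invertible, then $L(t\otimes\beta,A)=L(\beta,A(d(t),-))$ for every $\beta$, and (A) follows. Otherwise both sides of (A) equal $\{\delta_{(\gamma,\sigma)}\mid\gamma\in\Gamma,\ \sigma\in\Sigma\}$.

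(3) The identity monad gives pure open games, which are symmetric monoidal ([5]; see [6, Theorem 2]).

Conversely, let $t\in TX$ with $X$ nonempty, and take $G=G_{t,*}:(1,1)\to(X,1)$. Let $K:(1,1)\to(1,TX)$ have one strategy. Give it the equilibrium set $\{e\}$ if $k(*)$ has the form $\delta_x$, and $\emptyset$ otherwise. Interchange and the unit laws give

$$(G\otimes\mathrm{Id});(\mathrm{Id}\otimes K)\cong G\otimes K.$$

Use the utility function $x\mapsto\delta_x$. The game $\mathrm{Id}\otimes K$ has equilibrium set $\{e\}$ at every state, so the left side has an equilibrium by (U2). On the right, $K$ sees $\mathbb E_{x\sim t}\delta_x=t$. Hence $t=\delta_x$ for some $x$.

The unit is thus bijective on nonempty sets. Also $T\emptyset=\emptyset$, since an element of $T\emptyset$ would give a swap-invariant element of $T\{0,1\}\cong\{0,1\}$. ∎

**Corollary 8.** *The monad $\mathcal D$ has exactly one lawful lifting,*

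$$L^\cap(t,A)=\bigcap_{t(x)>0}A(x),$$

*and it fails interchange. If arbitrary coutility functions are allowed, as in [6], no lifting gives a category.*

*Proof.* The ordinary support satisfies Definition 5. Let $s$ be any support. Naturality along inclusions gives $s(t)\subseteq\operatorname{supp}t$. For the uniform distribution $u_n$ on $\{1,\dots,n\}$, the set $s(u_n)$ is nonempty and invariant under permutations, so it is everything.

Given $t(x)\ge1/n$, choose a coupling $\omega$ of $u_n$ and $t$ that pairs $1$ only with $x$. Since $s(\omega)$ projects onto $s(u_n)$, it contains $(1,x)$. Hence $x\in s(t)$. The first claim now follows from Theorem 7.

A lifting that worked for arbitrary coutilities would in particular be lawful, so it would be $L^\cap$. Let $G=M_{\{0,1\}}$. Let $H$ be strategy-free, pass its state $y$ on, and have coutility $r\mapsto r^2$. Let $K$ append a sign $\epsilon\in\{\pm1\}$ and return its outcome, with the uniform sign as its only equilibrium. For $k(y,\epsilon)=y\epsilon$, the maximiser sees the utility $y$ in $G;(H;K)$ and the utility $0$ in $(G;H);K$. The first game has one equilibrium and the second has infinitely many. ∎

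Requiring one profile to be an equilibrium in every possible state is the *ex post* condition of mechanism design (see e.g. Bergemann and Morris [2]). In particular, $L^\cap$ uses a distribution of states only through its support.

**Example 9.** Theorem 7 settles several other effects.

- For the exception monad $X+1$, the finite multiset monad and commutative writer monads, the affine part is the identity. Lawful liftings therefore exist. For the quitting games suggested in [6], our construction lets the second game use any pure strategy once the first has quit. No lawful lifting makes these games monoidal.
- The powerset and subdistribution monads are not affine, and $T^a\{0,1\}$ has a swap-invariant element. They have no lawful lifting.
- The affine monad of signed distributions has no lawful lifting. For $t=\delta_a-\delta_b+\delta_c$, identifying $a$ with $b$ forces $s(t)\subseteq\{c\}$. Identifying $b$ with $c$ forces $s(t)\subseteq\{a\}$.
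- Distributions over a non-Archimedean ordered field have at least two lawful liftings. One uses the states of positive probability, and another uses the states of non-infinitesimal probability.

## 4 Utility Maximisers Already Force Ex Post Equilibrium

The games in the proof of Lemma 4 have artificial equilibrium functions. One might hope that a better lifting is associative on the games that economists actually use. We now show that ordinary players suffice to force intersection. From here on, $T=\mathcal D$.

**Definition 10.** A *fragment* for $L$ is a class of games that contains all wires and is closed under isomorphism and both compositions. A game is *transparent* if its strategy set is finite and $P(-,x)$ is injective for every $x$.

For example, the normal form game $M_{Y_1}\otimes\dots\otimes M_{Y_n}$ is transparent. Between transparent games with the same play function, the only possible isomorphism is the identity.

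In this section we fix an arbitrary lifting $L$, and a fragment $\mathcal C$ that contains all maximisers and satisfies the unit and associativity laws. If $Q$ is an equilibrium set of a transparent game in $\mathcal C$, the left unit law gives $L_\Sigma(\delta_Q)=Q$. For such $Q$,

$$L(t,A)=Q\quad\text{whenever $A$ is constantly $Q$ on }\operatorname{supp}t.\tag{5}$$

In particular, composing a transparent game of $\mathcal C$ with a wire merely substitutes into its context.

### 4.1 Building games from players and wires

A *stage* is a game $(X,V)\to(X\times\Gamma,V)$ with finite strategy set $\Gamma$ that plays $(x,\gamma)$ and returns its outcome unchanged. Call $B:X\times V\to\mathcal{PD}\Gamma$ *available* if some stage $\hat B\in\mathcal C$ has equilibria $B(x,v)$ at state $x$ and constant utility $v$. A family $A:X\to\mathcal{PD}\Sigma$ is the case $V=1$. Stages are transparent, so (5) applies to every value of an available map.

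**Lemma 11.** *Let $H:(X_0,S)\to(Y,R)$ in $\mathcal C$ be transparent. Let $f:X\to X_0$ be a function, and let $g:X\times Y\times V\to R$ be affine in $V$. Then*

$$(x,v)\mapsto E_H(f(x),g(x,-,v))$$

*is available. If $g$ ignores $v$, the stage can be chosen with equilibria independent of the utility function.*

*Proof.* Use $(w;(H\otimes\mathrm{Id}_{(X,V)}));w'$ with the following wires. The wire $w$ plays $(f(x),x)$ and returns the $V$-component of its outcome. The wire $w'$ sends $(y,x)$ to $(x,\sigma)$, where $P_H(\sigma,f(x))=y$, choosing $\sigma$ arbitrarily if there is none. Its coutility is $v\mapsto(g(x,y,v),v)$. ∎

Applied to a maximiser, the lemma shows that $\mathcal D(\arg\max_\gamma g(x,\gamma,v))$ is available for real $g$ affine in $v$. Applied to a stage, it shows that available maps can be reindexed in $X$ and given dummy arguments.

**Lemma 12.**

1. *If $B:X\times V\to\mathcal{PD}\Gamma$ and $A:X\times\Gamma\to\mathcal{PD}\Sigma$ are available, so is*
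$$(B\triangleright A)(x,v)=\{\beta\otimes\psi\mid\beta\in B(x,v),\ \psi\in L(\beta,A(x,-))\}.$$
2. *If $B:X\times\mathcal D\Sigma\to\mathcal{PD}\Gamma$ and $A:X\to\mathcal{PD}\Sigma$ are available, so is*
$$(B*A)(x)=\{\beta\otimes\psi\mid\psi\in A(x),\ \beta\in B(x,\psi)\}.$$
*Moreover, for all $t\in\mathcal DX$,*
$$L(t,B*A)=\{\beta\otimes\psi\mid\psi\in L(t,A),\ \beta\in L(t,B(-,\psi))\}.\tag{6}$$

*Proof.* In each case, Lemma 11 provides a stage $\hat A$ that can follow $\hat B$ and whose equilibria are given by $A$ for every utility function. The composite $\hat B;\hat A$ is transparent. For (1), its equilibria at constant utilities are $B\triangleright A$. For (2), its equilibria at $k(x,\gamma,\sigma)=\delta_\sigma$ are $B*A$, by (5). Lemma 11 gives availability in both cases.

For (6), we may restrict $X$ to the finite set $\operatorname{supp}t$. Lemma 11 with $g=0$ provides an indifferent player $G\in\mathcal C$ who chooses $x\in X$. Both bracketings of $G;\hat B;\hat A$ are transparent, so they have the same equilibria at the above $k$. Those with first marginal $t$ are the products $t\otimes\chi$, where $\chi$ ranges over the left side of (6) in one bracketing and the right side in the other. ∎

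### 4.2 Testing a mixed strategy

We first show that disagreement between states leaves no equilibrium. Let $u$ be uniform on $\{0,1\}$, and let $I(i)=\{\delta_i\}$. This family is available, since it describes a player paid for matching the state.

**Lemma 13.**

1. *We have $L(u,I)=\emptyset$.*
2. *If $A$ is available, $t(x_0)>0$ and $A(x_0)=\emptyset$, then $L(t,A)=\emptyset$.*

*Proof.* (1) Put $N=L(u,I)$. Since $L$ commutes with bijections, $N$ is invariant under exchanging $0$ and $1$. For $0<c<1$, consider the available map

$$B_c(\psi)=\mathcal D\Big(\arg\max_{\gamma\in\{0,1\}}\ \gamma\,(\psi(1)-c)\Big).$$

Both $B_c*I$ and $I*I$ are the family $i\mapsto\{\delta_{(i,i)}\}$. By (5) and (6),

$$\{\beta\otimes\psi\mid\psi\in N,\ \beta\in B_c(\psi)\}=\{\beta\otimes\psi\mid\beta,\psi\in N\}.$$

Suppose $\psi\in N$, and choose $c\ne\psi(1)$. Then $N=B_c(\psi)$ is $\{\delta_0\}$ or $\{\delta_1\}$, contradicting invariance.

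(2) Choose $n\ge2$ with $1/n\le t(x_0)$, and write $t=\frac1n\delta_{x_0}+(1-\frac1n)t'$. Define $\omega\in\mathcal D(X^n)$ by setting a uniformly chosen coordinate to $x_0$ and drawing the others independently from $t'$. Every marginal of $\omega$ is $t$.

Put $A_j=A\circ\pi_j$. The available family $A_1*(A_2*(\dots*A_n))$ is empty throughout $\operatorname{supp}\omega$, so its lifting at $\omega$ is empty by (5). By (1) and (6), that lifting consists of all products of $n$ elements of $L(t,A)$. Hence $L(t,A)=\emptyset$. ∎

**Theorem 14.** *Let $L$ be any lifting for $\mathcal D$. Let $\mathcal C$ be a fragment that contains all maximisers and satisfies the unit and associativity laws. For every transparent $H\in\mathcal C$, utility function $k$ and distribution of states $t$,*

$$L(t,E_H(-,k))=\bigcap_{t(x)>0}E_H(x,k).$$

*Proof.* Matching Pennies is transparent and has the unique equilibrium $u\otimes u$. So the constant family $\{u\otimes u\}$ is available. Put $J(i,(a,b))=I(ia)$ for bits $i,a,b$, and let $Z=\{u\otimes u\}\triangleright J$. By (5) and Lemma 13(1),

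$$Z(0)=\{\zeta\},\qquad Z(1)=\emptyset,\qquad\text{where }\zeta=u\otimes u\otimes\delta_0.$$

Write $\Sigma=\Sigma_H$ and fix $\psi_0\in\mathcal D\Sigma$. Consider a maximiser with moves $\{\mathsf{pass}\}+\Sigma$. Against $\psi\in\mathcal D\Sigma$, passing pays $0$ and the move $\sigma$ pays $\psi(\sigma)-\psi_0(\sigma)$. Let $W(\psi)$ be its set of optimal mixed moves. Then $\delta_{\mathsf{pass}}\in W(\psi)$ exactly when $\psi=\psi_0$.

Put $Z'(\mathsf{pass})=Z(0)$ and $Z'(\sigma)=Z(1)$. By (5) and Lemma 13(2), the available map $B=W\triangleright Z'$ satisfies

$$B(\psi)=\begin{cases}\{\delta_{\mathsf{pass}}\otimes\zeta\}&\psi=\psi_0,\\\emptyset&\psi\ne\psi_0.\end{cases}$$

The family $A=E_H(-,k)$ is available by Lemma 11. By (5) and (6), the set $L(t,B*A)$ is nonempty exactly when $\psi_0\in L(t,A)$.

On the other hand, $(B*A)(x)$ is one fixed singleton when $\psi_0\in A(x)$, and is empty otherwise. By (5) and Lemma 13(2), the set $L(t,B*A)$ is nonempty exactly when $\psi_0\in A(x)$ for all $x\in\operatorname{supp}t$. Comparing the two conditions proves the theorem. ∎

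By Lemma 11, this covers every finite normal form game with state-dependent payoffs. It also has a cost: the empty set $Z(1)$ is the equilibrium set of a game built from wires and three maximisers with two moves each.

## 5 The Maximal Monoidal Fragments

Call a fragment *monoidal* if it satisfies the unit, associativity and interchange laws. We determine the maximal ones for $L^\cap$, and then return to the published lifting.

**Definition 15.** A game $G$ is *deterministic* if $P_G(-,x)_*\phi$ is a point mass whenever $\phi\in E_G(x,k)$. It is *facial* if

$$E_G(x,(1-a)k_0+ak_1)=E_G(x,k_0)\cap E_G(x,k_1)$$

for all $x,k_0,k_1$ and $0<a<1$.

In a facial game, the utility functions at which a given strategy is an equilibrium form a face of the convex set $R^Y$. One inclusion in this condition is the consistency axiom of Brandl and Brandt [4], and the other is very restrictive. A player with losses in $[0,\infty)$ who insists on zero expected loss is facial. If $R$ is a real vector space, however, $R^Y$ has no nonempty proper faces, so the equilibria of a facial game do not depend on $k$.

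**Theorem 16.** *For $L^\cap$, the deterministic games and the facial games are monoidal fragments, and each gives a symmetric monoidal category. Neither contains the other, and every monoidal fragment is contained in one of them. No maximiser with at least two moves belongs to either.*

*Proof.* *Closure.* Wires have both properties. In an equilibrium of a composite of deterministic games, each factor plays a point mass, so the composite does too. For facial games, fix a state and a product strategy of the composite. Its equilibrium condition is a conjunction of conditions that an affine image of $k$ lie in a face. Faces are closed under affine preimages and intersections, so the composite is facial.

*Interchange.* Fix a context $((x,x'),k)$. On either side of the interchange law, every equilibrium is a product of strategies $\phi,\phi',\psi,\psi'$ for $G,G',H,H'$. Let $t,t'$ be the distributions of moves induced by $\phi,\phi'$, and put

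$$\kappa_{y'}(z)=\mathbb E_{\tau'\sim\psi'}\,\pi_1k(z,P_{H'}(\tau',y')),\qquad\bar\kappa=\mathbb E_{y'\sim t'}\kappa_{y'}.$$

Since $H^\psi$ is affine, both sides impose the condition $\phi\in E_G(x,H^\psi\bar\kappa)$. For each $y\in\operatorname{supp}t$, the left and right sides require, respectively,

$$\psi\in\bigcap_{y'\in\operatorname{supp}t'}E_H(y,\kappa_{y'})\qquad\text{and}\qquad\psi\in E_H(y,\bar\kappa).$$

The conditions on $\phi'$ and $\psi'$ are symmetric. The displayed conditions agree if $t'$ is a point mass or $H$ is facial. So interchange holds in both classes.

*Symmetric monoidal structure.* The associators, unitors and symmetries are the usual wires, and coherence is inherited from pure open games. Composing with a wire substitutes into the context, so the unitors and symmetries are natural. By Fubini, either bracketing of a triple parallel composite requires each factor to be an equilibrium against the average over the other two. Hence the associators are natural as well.

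*Maximality.* Suppose that a monoidal fragment contains a game that is not deterministic. Use wires to fix a context witnessing this, and to output the indicator of one move of positive probability. We obtain $G_0:(1,1)\to(\{0,1\},1)$ with an equilibrium that plays $1$ with some probability $p\in(0,1)$. Let $\Phi\ne\emptyset$ be the set of its equilibria with this value of $p$.

Let $H$ be any game in the fragment, and take an isomorphism

$$h:(G_0\otimes\mathrm{Id});(\mathrm{Id}\otimes H)\cong G_0\otimes H.$$

Regard $h$ as a permutation of $\Sigma_{G_0}\times\Sigma_H$. It preserves the bit played by $G_0$. At state $y$ and utility $(i,z)\mapsto k_i(z)$, it therefore gives

$$h_*\big[\Phi\otimes(E_H(y,k_0)\cap E_H(y,k_1))\big]=\Phi\otimes E_H(y,(1-p)k_0+pk_1),$$

where products of sets are taken elementwise. The case $k_0=k_1$ shows that the bijection $h_*$ preserves each set $\Phi\otimes E_H(y,k)$, and hence preserves their intersections. Thus

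$$E_H(y,k_0)\cap E_H(y,k_1)=E_H(y,(1-p)k_0+pk_1).\tag{7}$$

To pass from $p$ to every weight, fix $\psi,y,k_0,k_1$ and put

$$O=\{a\in[0,1]\mid\psi\in E_H(y,(1-a)k_0+ak_1)\}.$$

By (7), we have $(1-p)a+pb\in O$ exactly when $a,b\in O$. Let $0<a<1$. If $a\notin O$, its neighbourhood $(1-p)a+p[0,1]$ misses $O$. If $a\in O$, every $b$ near $a$ satisfies $a=(1-p)a'+pb$ for some $a'\in[0,1]$, so $b\in O$. By connectedness, $O$ contains all of $(0,1)$ or none of it. It contains $p$ exactly when it contains both $0$ and $1$. Hence $H$ is facial.

*Examples.* A game that always plays a fair coin is facial and not deterministic. A maximiser with two moves, restricted to point masses, is deterministic and not facial. For $|Y|\ge2$, the game $M_Y$ mixes at constant utilities, and its equilibria depend on a real utility function. It has neither property. ∎

The same calculation proves interchange whenever $G'$ and $H'$ are wires. Thus the whole category for $L^\cap$ is symmetric *premonoidal* in the sense of Power and Robinson [11].

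For the published lifting, much less survives.

**Theorem 17.** *Let a fragment for $L^{\mathrm{conv}}$ satisfy the unit and associativity laws. Then each of its games $H$ has at most one equilibrium in every context. Moreover, if $a\in E_H(x,k_0)$ and $b\in E_H(x,k_1)$, then $a$ and $b$ induce the same distribution of moves at $x$.*

*Proof.* For $0<p<1$, put $\omega_p=(1-p)\,a\otimes a+p\,b\otimes b$. Both of its marginals are $c=(1-p)a+pb$. If $a(\sigma)\ne b(\sigma)$, strict convexity of squaring gives $\omega_p(\sigma,\sigma)>c(\sigma)^2$. So $\omega_p$ is a product only when $a=b$.

Isomorphisms preserve convexity, so the left unit law makes every equilibrium set in the fragment convex. In particular, composition with wires is again substitution. If $Q=E_H(x,k)$, then $Q\otimes Q$ is an equilibrium set of $H\otimes H$. It is convex and consists of products, so $|Q|\le1$.

Suppose first that the fragment contains a game that is not deterministic. Build $G_0$ as in Theorem 16, with unique equilibrium $\phi$ playing $1$ with probability $p$. Placing $H\otimes\mathrm{Id}$ between wires gives $H_0:(\{0,1\},1)\to(\{0,1\},1)$, which passes its state $i$ on and has equilibria $E_H(x,k_i)$. The two bracketings of $G_0;H_0;H_0$ have the unique equilibria $\phi\otimes\omega_p$ and $\phi\otimes c\otimes c$.

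An isomorphism preserves Shannon entropy, so $\omega_p$ and $c\otimes c$ have equal entropy. They also have equal marginals, which forces $\omega_p=c\otimes c$. Hence $a=b$.

Otherwise $H$ is deterministic. Suppose that $a$ and $b$ play distinct moves $y_0$ and $y_1$. Put $i(y_0)=0$, and $i(y)=1$ for every other $y$. At state $(x,x)$ and utility

$$(y,y')\mapsto\big(k_{i(y')}(y),\,k_{i(y)}(y')\big),$$

both $a\otimes a$ and $b\otimes b$ are equilibria of $H\otimes H$. This contradicts uniqueness. ∎

## 6 Conclusions and Future Work

With affine coutility, lifting equilibrium predicates along $\mathcal D$ gives exactly one category, which is premonoidal and uses ex post equilibrium. To make it monoidal while keeping all wires, one must either forbid random moves in equilibrium or admit only facial objectives. Changing the monad does not restore interchange on all games unless the monad is the identity. These results concern liftings of predicates on pure states, and do not apply to Bayesian open games [3], whose contexts already contain a prior.

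Two questions remain. For non-affine monads we have characterised when a lawful lifting exists, but have not listed all such liftings. It would also be interesting to know whether transparency can be dropped from Theorem 14 for the fragment generated by wires and maximisers.
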